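# Faster Exact Simulation of Quantum Circuits with Counting Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known exponents for computing an amplitude of a quantum circuit exactly, in terms of its T-count or Toffoli count, come from stabilizer decompositions. We obtain smaller exponents from two counting reductions that keep the Clifford part of a ZH-diagram intact. The first turns a Clifford circuit with $t$ arbitrary $Z$-rotations into a weighted count of triangles. It takes time $2^{(\omega/6+\varepsilon)t}$, where $\omega$ is the exponent of matrix multiplication. With the recently announced bound $\omega\le 9/4$ the exponent is $0.375+\varepsilon$, against the previous $1/2$ for arbitrary rotations and $0.39$ for T gates. The same reduction evaluates a diagram with a given rank decomposition of width $r$ in time $2^{(\omega/2+\varepsilon)r}$, in place of $4^r$, and this exponent is optimal under the $k$-Clique hypothesis. The second reduction uses covering codes and table lookups, and lowers the exponent given by any fixed stabilizer decomposition with at least two terms. In particular, Clifford circuits with $m$ Toffoli gates can be simulated exactly in time $2^{0.975m}$, below the standard $2^m$. All bounds are up to polynomial factors, and the algorithms use exponential space.

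---

Clifford circuits can be simulated in polynomial time, so the cost of simulating a general circuit is naturally measured by its non-Clifford gates. The usual method writes the corresponding magic states as a short sum of stabilizer states and evaluates the terms one at a time [3, 4]. For $t$ T gates this gives time $2^{0.3963t}$ [5, 6], recently improved to $2^{0.39t}$ for $t$ copies of any one rotation [7]. For $m$ Toffoli gates, the best exact bound we know of is still the $2^m$ that comes from splitting each gate into two terms [4].

A second line of work exploits the shape of the diagram through its rank-width [8, 9, 10, 11]. Kuyanov and Kissinger [8] evaluate a ZX-diagram with a decomposition of width $r$ in time $4^r$. They also simulate circuits with $t$ arbitrary rotations in time $2^{t/2}$.

Simulation can also be treated as a counting problem. Laakkonen, Meichanetzidis and van de Wetering [1] used the ZH-calculus [2] to reduce the evaluation of Clifford+T and Toffoli+Hadamard diagrams to #SAT. They closed by asking whether this connection leads to faster simulation.

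In this work we show that counting reductions do give faster simulation, provided that the target is chosen differently. Translating into clauses discards the linear algebra that makes the Clifford part easy. Our reductions keep that structure, and end either in a count of triangles or in a list of table lookups. They improve all four bounds above; see Table 1. In the other direction, a reduction from #SAT shows that the new bound for rank-width is conditionally optimal. Our results concern exact or exponentially precise amplitudes. Coarser approximations can be obtained faster by other means [4].

Several ingredients have precedents. Williams [12] reduced constraint counting to triangle counting, and Dorn [13] used matrix multiplication on branch decompositions. Włodarczyk [14] used it to multiply in Clifford algebras within a dynamic program, which is close to our Lemma 2. Lemma 1 is the normal form of Bravyi, Fattal and Gottesman [15], which we reprove in algorithmic form. Covering codes were used for satisfiability by Dantsin *et al.* [16], and fast transforms were used to batch stabilizer overlaps by Hamaguchi, Hamada and Yoshioka [17].

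Section 1 sets up stabilizer tensors and the networks that we evaluate. Section 2 contains the algorithms and Section 3 the lower bound. We conclude in Section 4.

## 1 Preliminaries

### 1.1 Stabilizer tensors

A *tensor* with a set $A$ of legs is a function $\{0,1\}^A\to\mathbb C$. We write $\langle S,v\rangle=\sum_x S(x)v(x)$, without complex conjugation. Logarithms are to base two, and $\zeta=e^{i\pi/4}$.

A Z-spider with phase $\theta$ has value $1$ on the all-zero input, $e^{i\theta}$ on the all-one input, and $0$ elsewhere. An H-box with $k$ legs has value $(-1)^{x_1\cdots x_k}$. A *Clifford diagram* is built from Z-spiders whose phases are multiples of $\pi/2$, H-boxes with two legs, and scalars $1/\sqrt2$.

A *stabilizer tensor* has the form $\lambda U|0\cdots0\rangle$, where $\lambda\in\mathbb Q(\zeta)$ and $U$ is a Clifford circuit. If it is nonzero and has $q$ legs, the Hermitian Pauli operators that fix it form its *stabilizer group*. Modulo signs, this group is a $q$-dimensional subspace of $\mathbb F_2^{2q}$, and it contains every Pauli operator that commutes with all of it. We use the following standard facts [4, 18, 19, 20].

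- **(F1)** Clifford diagrams represent stabilizer tensors. Stabilizer tensors are closed under tensor product, contraction, complex conjugation and fixing the values of legs. These operations, generators of the stabilizer group, and individual entries can all be computed exactly in polynomial time.
- **(F2)** Two lists of independent Hermitian Pauli operators with the same commutation relations are conjugate by a Clifford circuit, which can be found in polynomial time.
- **(F3)** The support of a nonzero stabilizer tensor is a coset of the space of bit-flip patterns of its stabilizers.
- **(F4)** View a nonzero stabilizer tensor as a matrix whose rows are indexed by a set $A$ of legs. Its rank is a power of two, say $2^\rho$. Its column space is the image of an isometry $\mathbb C^{2^\rho}\to\mathbb C^{2^{|A|}}$ that is itself a stabilizer tensor and can be found in polynomial time.

### 1.2 Circuits as Clifford networks

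**Definition 1.** A *Clifford network* consists of a Clifford diagram $S$ with $t$ open legs, a partition of these legs into $m$ groups of bounded size, and an arbitrary tensor $\psi_j$ on the $j$th group. Its *value* is
$$\langle S,\psi_1\otimes\cdots\otimes\psi_m\rangle .$$
We write $n$ for the size of its description.

Every amplitude $\langle y|C|x\rangle$ of a circuit made of Clifford gates and bounded-size diagonal gates is such a value. To see this, replace each diagonal gate by one Z-spider on each of its wires, give each spider an extra open leg, and attach the diagonal of the gate to these legs.

A rotation $\operatorname{diag}(1,e^{i\theta})$ contributes the one-legged tensor $(1,e^{i\theta})$, and a T gate contributes $(1,\zeta)$. A Toffoli gate is a CCZ gate conjugated by a Hadamard, so it contributes the three-legged H-box $(-1)^{xyz}$. By (F1) we can test whether $S=0$, and we assume from now on that it is not.

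**Definition 2.** A *decomposition* of a Clifford network is a tree whose leaves are the $\psi_j$ and whose other nodes have degree three. Each edge splits the legs of $S$ into two sets, and so presents $S$ as a matrix. The *width* is the largest logarithm of the rank of these matrices.

A graph-like ZX-diagram with graph $G$ is the case $S(x)=(-1)^{\sum_{uv\in E(G)}x_ux_v}$, with a one-legged tensor at each vertex. The logarithm of the rank across a cut is then the $\mathbb F_2$-rank of the corresponding block of the adjacency matrix. So the smallest possible width is the rank-width of $G$.

### 1.3 The cost of evaluation

The notation $O^*$ hides factors polynomial in $n$. We count bit operations together with arithmetic operations in the field generated by $\zeta$ and the entries of the $\psi_j$. Applying a polynomial-size Clifford circuit, or its transpose, to an array of $2^r$ entries takes time $O^*(2^r)$, one gate at a time.

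The exponent $\omega$ of matrix multiplication is the same over $\mathbb Q$ and $\mathbb C$ [21]. For each $\omega'>\omega$, a recursive algorithm with rational coefficients multiplies $N\times N$ matrices in $O(N^{\omega'})$ operations. It is known that $\omega<2.3714$ [22], and a recent preprint proves $\omega\le9/4$ [23]. Only numerical values depend on these two results.

If the entries of the $\psi_j$ lie in a fixed number field, every number in our algorithms has polynomial length. Indeed, each stored array is a contraction of polynomial size, and the matrix multiplication recursion has depth $O(n)$. Our bounds then count bit operations, and the output is exact.

For arbitrary angles, rounding the entries to $p+O(n)$ bits changes the value by at most $2^{-p}$. So $p$ bits of precision cost an extra factor polynomial in $p$.

## 2 Reductions from Clifford Networks

| Result | Parameter | Previous bound | New bound | Exponent with $\omega\le 9/4$ |
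|---|---|---|---|---|
| Theorem 1 | $t$ arbitrary rotations | $2^{t/2}$ [8] | $2^{(\omega/6+\varepsilon)t}$ | $0.375+\varepsilon$ |
| Theorem 1 | $t$ T gates | $2^{0.39t}$ [7] | $2^{(\omega/6+\varepsilon)t}$ | $0.375+\varepsilon$ |
| Theorem 2 | given width $r$ | $4^r$ [8] | $2^{(\omega/2+\varepsilon)r}$ | $1.125+\varepsilon$ |
| Theorem 3 | $m$ Toffoli gates | $2^m$ [4] | $2^{0.975m}$ | independent of $\omega$ |
| Theorem 4 | $t$ equal rotations | $2^{0.39t}$ [7] | $2^{0.3882t}$ | independent of $\omega$ |

**Table 1.** Running times up to polynomial factors. With only $\omega<2.3714$, the exponents in Theorems 1 and 2 are $0.3953$ and $1.186$, and Theorem 4 is our best bound for T gates. The exponent in [7] is stated there as a constant below $0.39$.

### 2.1 Rotations → Triangles

The bound $2^{t/2}$ comes from cutting the non-Clifford legs into two halves. We cut them into three parts. However complicated the Clifford diagram between the parts may be, it can be rewritten into a triangle of parallel wires and some shared spiders.

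**Lemma 1** (cf. [15])**.** Let $J$ be a nonzero stabilizer tensor whose legs are split into sets $P_1,P_2,P_3$. In polynomial time we can find Clifford circuits $U_i$ on $P_i$ such that $(U_1\otimes U_2\otimes U_3)J$ is a tensor product of:

1. one-legged tensors $|0\rangle$;
2. wires $|00\rangle+|11\rangle$, each joining two different sets;
3. one tensor $\sum_{s\in\{0,1\}^g}\varphi(s)|s\rangle|s\rangle|s\rangle$ with $g\ge0$ legs in each set.

Each value $\varphi(s)$ can be computed in polynomial time.

*Proof.* Let $L$ be the stabilizer group modulo signs. Let $L_i$ and $L_{ij}$ be its subspaces supported on $P_i$ and on $P_i\cup P_j$. We apply two rewrites for as long as possible. Both can be detected by linear algebra.

- If $L_i\neq0$, use (F2) to send a nontrivial stabilizer supported on $P_i$ to $Z$ on a single leg. This splits off a factor $|0\rangle$.
- Suppose two elements of $L_{ij}$ have anticommuting restrictions to $P_i$. Their restrictions to $P_j$ then anticommute too. Use (F2) on each set to send the two stabilizers to $X\otimes X$ and $Z\otimes Z$, acting on one leg of $P_i$ and one of $P_j$. This splits off a wire.

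Now suppose that neither rewrite applies, and let $n_i$ be the number of legs left in $P_i$. A Pauli operator on $P_3$ that commutes with all of $L$ lies in $L_3=0$. Hence restriction from $L$ to $P_3$ is onto $\mathbb F_2^{2n_3}$. Its kernel is $L_{12}$, so
$$\dim L_{12}=n_1+n_2-n_3 .$$

Restriction from $L_{12}$ to $P_1$ is injective, because $L_2=0$. Its image consists of commuting operators, so $\dim L_{12}\le n_1$, that is, $n_2\le n_3$. By symmetry, $n_1=n_2=n_3$. Call this number $g$.

The images of $L_{12}$ and $L_{13}$ on $P_1$ are therefore maximal commuting subspaces. They commute with each other, since the supports of $L_{12}$ and $L_{13}$ overlap only in $P_1$. So they are equal.

Choose a basis $Q_1,\dots,Q_g$ of this common image. There are Pauli operators $Q'_a$ on $P_2$ and $Q''_a$ on $P_3$ such that $Q_a\otimes Q'_a$ and $Q_a\otimes Q''_a$ are stabilizers. Each of the three lists is independent and commuting, so (F2) sends it to $Z_1,\dots,Z_g$. The resulting tensor is supported on triples $(s,s,s)$, and its entries are given by (F1). ∎

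Contracting this normal form with three arrays gives an expression
$$\sum_s\varphi(s)\operatorname{tr}\big(M_1^sM_2^sM_3^s\big),$$
which is a weighted count of triangles. We will also need to leave one side open.

**Lemma 2.** Fix $\omega'>\omega$. Let $J$ be a stabilizer tensor on three sets of legs, the largest of size $r$ and the smallest of size $r'$. Given arrays $v_1,v_2$ on the first two sets, the array
$$v_3(z)=\sum_{x,y}J(x,y,z)\,v_1(x)\,v_2(y)$$
can be computed in time $O^*\big(2^{\,r+(\omega'-2)r'/2}\big)$. In particular, time $O^*(2^{\omega'r/2})$ suffices.

*Proof.* Assume $J\ne0$, and take the circuits from Lemma 1. Replace $v_i$ by $(U_i^{-1})^{\mathsf T}v_i$ for $i=1,2$, and apply $U_3^{-1}$ to the final answer. This costs $O^*(2^r)$ and lets us assume that $J$ is in normal form. The factors $|0\rangle$ only select parts of the input arrays or pad the output with zeros.

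Let $e_{ij}$ be the number of wires between $P_i$ and $P_j$. For each of the $2^g$ values of $s$, we must multiply a $2^{e_{13}}\times2^{e_{12}}$ matrix by a $2^{e_{12}}\times2^{e_{23}}$ matrix, and scale by $\varphi(s)$.

Write the three numbers $e_{ij}$ in order as $a\le b\le c$. Cutting the matrices into square blocks of side $2^a$ gives $2^{(b-a)+(c-a)}$ square products for each $s$. The total cost is
$$O^*\big(2^{\,g+b+c+(\omega'-2)a}\big).$$
Any two of the three bundles of wires meet in a common set, so $g+b+c\le r$. The smallest set meets two bundles, so $2a\le r'$. ∎

**Theorem 1.** For every $\varepsilon>0$, the following can be computed in time $O^*(2^{(\omega/6+\varepsilon)t})$:

1. the value of a Clifford network with $t$ legs;
2. any amplitude of a circuit made of Clifford gates and $t$ rotations $\operatorname{diag}(1,e^{i\theta_j})$, with arbitrary angles.

*Proof.*

1. Divide the $\psi_j$ into three groups, each with at most $t/3+O(1)$ legs. Write out the tensor product of each group as an array $v_i$. Apply Lemma 2 to $S$, $v_1$ and $v_2$, and pair the result with $v_3$. This takes time $O^*(2^{\omega't/6})$ for any fixed $\omega'>\omega$.
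2. This is the first part applied to the network of Section 1.2. ∎

### 2.2 Rank-Width → Matrix Products

Algorithms based on rank-width store an array of at most $2^r$ entries for each edge of a decomposition. The bound $4^r$ in [8] is the cost of combining two such arrays at a node. We show that each of these steps is an instance of Lemma 2.

**Theorem 2.** Suppose a Clifford network is given together with a decomposition of width $r$. For every $\varepsilon>0$, its value can be computed in time $O^*(2^{(\omega/2+\varepsilon)r})$. In particular, this holds for a graph-like ZX-diagram with arbitrary phases and a given rank decomposition of width $r$.

*Proof.* The case $m=1$ is trivial. Otherwise root the tree by subdividing an edge. For a node $u$, let $A_u$ be the set of legs below it, and let $\Psi_u$ be the tensor product of the $\psi_j$ below it. Let $\mathcal C_u$ be the column space of $S$ when its rows are indexed by $A_u$.

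For $u$ other than the root, (F4) gives a stabilizer isometry $V_u$ with image $\mathcal C_u$ and with at most $r$ input legs. At the root, put $V_u=S$, with no input legs. We compute the arrays
$$v_u=V_u^{\mathsf T}\Psi_u$$
from the leaves upwards. The array at the root is the required value. A leaf has a bounded number of legs, so it takes polynomial time.

Let $u$ have children $u'$ and $u''$. Any vector of $\mathcal C_u$, viewed as a matrix on $A_{u'}$ and $A_{u''}$, has its columns in $\mathcal C_{u'}$ and its rows in $\mathcal C_{u''}$. So $\mathcal C_u\subseteq\mathcal C_{u'}\otimes\mathcal C_{u''}$. Since $V_{u'}$ and $V_{u''}$ are isometries onto these spaces,
$$V_u=(V_{u'}\otimes V_{u''})J_u,\qquad\text{where } J_u=(V_{u'}\otimes V_{u''})^\dagger V_u .$$

By (F1), $J_u$ is a stabilizer tensor that can be found in polynomial time. It has three sets of at most $r$ legs each. Finally,
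$$v_u=J_u^{\mathsf T}(v_{u'}\otimes v_{u''}),$$
which Lemma 2 computes within the stated time. There are $O(m)$ nodes. ∎

### 2.3 Toffoli Gates → Table Lookups

A Toffoli gate has three legs, so Theorem 1 gives $2^{(\omega/2+\varepsilon)m}$ for $m$ of them. This would not beat $2^m$ even if $\omega$ were $2$. We need a second reduction, which is based on the fact that some terms of a stabilizer decomposition can share their work.

**Definition 3.** A *Pauli translate* of a tensor $\sigma$ is a tensor $P\sigma$ with $P$ a Pauli operator. A tensor is *$K$-sparse* if it is given as a linear combination of at most $K$ Pauli translates of one nonzero stabilizer tensor.

**Lemma 3.** Let $S$ be a stabilizer tensor with legs $A\sqcup B$. Let $f$ be a $K$-sparse tensor on $A$, and let $v$ be any array on $B$. Then $\langle S,f\otimes v\rangle$ can be computed in time $O^*(K+2^{|B|})$.

*Proof.* Each Pauli translate of $U|0\cdots0\rangle$ is a known multiple of some $U|x\rangle$. After absorbing $U$ into $S$, we may therefore assume that $f=\sum_{j\le K}c_j|x_j\rangle$.

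Each slice $S(x,\cdot)$ is a stabilizer tensor on $B$. If all the slices $S(x_j,\cdot)$ vanish, the answer is zero. Otherwise fix a nonzero one, and write it as $S(x_*,\cdot)=\mu W|0\cdots0\rangle$ for a Clifford circuit $W$.

Suppose that $S(x,\cdot)$ is also nonzero. By (F3), $S$ has a stabilizer $P\otimes P'$ in which $P$ flips exactly the bits where $x$ and $x_*$ differ. Taking the $x$-slice of $S=(P\otimes P')S$ shows that $S(x,\cdot)$ is a multiple of $P'S(x_*,\cdot)$. Thus every slice has the form
$$S(x,\cdot)=\mu(x)\,W|y(x)\rangle ,$$
with $\mu(x)=0$ for the zero slices. We find $\mu(x)$ and $y(x)$ in polynomial time by applying $W^{-1}$ to the slice, using (F1).

Compute the table $w=W^{\mathsf T}v$ once, in time $O^*(2^{|B|})$. The answer is $\sum_jc_j\,\mu(x_j)\,w(y(x_j))$, which needs one lookup for each term. ∎

So a list of $K$ terms pays for $\log K$ further legs at no extra cost.

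**Lemma 4.** Let $\psi$ be a tensor with $\nu$ legs. Suppose that $\psi^{\otimes k}$ is a sum of $N$ tensors, each $K$-sparse, for constants $k,N,K$. Then a Clifford network whose $m$ tensors all equal $\psi$ can be evaluated in time $O^*(2^{\tau m})$, where
$$\tau=\frac{\log N+\log K}{k+(\log K)/\nu}.$$

*Proof.* Let $\kappa=k+(\log K)/\nu$ and $b=\lfloor m/\kappa\rfloor$. Put the legs of $bk$ copies of $\psi$ in $A$, and the remaining legs in $B$. Then $|B|\le b\log K+\nu\kappa$, so $2^{|B|}=O(K^b)$.

Tensor products of sparse tensors are sparse, so $\psi^{\otimes bk}$ is a sum of $N^b$ tensors, each $K^b$-sparse. Apply Lemma 3 to each of them, with $v$ the product of the remaining copies of $\psi$. The total time is $O^*((NK)^b)$. ∎

An ordinary stabilizer decomposition is the case $K=1$. To do better, we group its terms using a covering code.

**Lemma 5.** Let $\psi$ be a linear combination of nonzero stabilizer tensors $\sigma_1,\dots,\sigma_\chi$, with $\chi\ge2$. Suppose each $\sigma_i$ is a linear combination of at most $d$ Pauli translates of each $\sigma_j$. Let $V$ be the size of a Hamming ball of radius $\rho$ in $\{1,\dots,\chi\}^k$. Then $\psi^{\otimes k}$ is a sum of
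$$N=\left\lfloor \frac{k\ln\chi\cdot\chi^k}{V}\right\rfloor+1$$
tensors, each $(Vd^\rho)$-sparse.

*Proof.* Choose $N$ centres independently and uniformly at random. A given word is at distance greater than $\rho$ from all of them with probability at most $e^{-NV/\chi^k}<\chi^{-k}$. So some choice of centres covers all words. Assign each word to one centre within distance $\rho$.

The tensor $\psi^{\otimes k}$ is a linear combination of the tensors $\sigma_w=\sigma_{w_1}\otimes\cdots\otimes\sigma_{w_k}$. Suppose $w$ is assigned to the centre $c$. Expanding only the factors where $w$ and $c$ differ writes $\sigma_w$ in terms of at most $d^\rho$ Pauli translates of $\sigma_c$. At most $V$ words are assigned to $c$, so their total contribution is $(Vd^\rho)$-sparse. ∎

Let $h$ denote the binary entropy function.

**Theorem 3.** Fix a tensor $\psi$ with $\nu$ legs that is a linear combination of $\chi\ge2$ nonzero stabilizer tensors. Consider Clifford networks whose $m$ tensors all equal $\psi$.

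1. Let $d$ be as in Lemma 5, and let $0<\alpha<1/2$ and $\varepsilon>0$. These networks can be evaluated in time $O^*(2^{(\tau+\varepsilon)m})$, where
$$\tau=\frac{\log\chi+\alpha\log d}{1+\lambda/\nu},\qquad \lambda=h(\alpha)+\alpha\log(\chi-1)+\alpha\log d .$$
2. There is a constant $\tau'<\log\chi$ such that they can be evaluated in time $O^*(2^{\tau'm})$.
3. Any amplitude of a circuit made of Clifford gates and $m$ Toffoli gates can be computed exactly in time $O^*(2^{0.975m})$.

*Proof.*

1. Apply Lemma 5 with $\rho=\lfloor\alpha k\rfloor$, and put $K=Vd^\rho$. As $k$ grows, $\log V=(h(\alpha)+\alpha\log(\chi-1))k+o(k)$. Hence
$$\log K=\lambda k+o(k),\qquad \log N+\log K=(\log\chi+\alpha\log d)k+o(k).$$
Take $k$ to be a large enough constant and apply Lemma 4. The covering code then has constant size and is part of the algorithm.

2. The Pauli translates of a nonzero stabilizer tensor contain a basis, so we can always take $d=2^\nu$. The inequality $\tau<\log\chi$ is equivalent to $\nu\alpha\log d<\lambda\log\chi$. This holds for small $\alpha$, because $h(\alpha)/\alpha\to\infty$ as $\alpha\to0$.

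3. Here $\psi(x,y,z)=(-1)^{xyz}$ and $\nu=3$. We have $\psi=\sigma_0+\sigma_1$, where
$$\sigma_0=\sum_{y,z}|0,y,z\rangle,\qquad \sigma_1=\sum_{y,z}(-1)^{yz}|1,y,z\rangle .$$
These two stabilizer tensors are exchanged by
$$X\otimes\mathrm{CZ}=\tfrac12\,X\otimes(I\otimes I+Z\otimes I+I\otimes Z-Z\otimes Z).$$
So we can take $\chi=2$ and $d=4$. For $\alpha=1/18$ we have $h(\alpha)>0.30954$, and therefore
$$\tau=\frac{1+1/9}{1+(h(1/18)+1/9)/3}<0.9745 .$$
The claim follows from the first part. ∎

The saving below $2^m$ does not require a random code. The Hamming code of length $31$ partitions the cube into $N=2^{26}$ balls of radius one, each giving $K=1+31\cdot4=125$ terms. Lemma 4 then gives an exponent below $0.99$.

### 2.4 Equal Rotations → Table Lookups

When all rotations have the same angle, the lookup reduction gives an algorithm that needs no fast matrix multiplication. The decompositions in [5, 7] minimize the number of terms. Here we allow many terms, and take them from only three bases.

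**Lemma 6.** For every one-legged tensor $\psi$, the tensor $\psi^{\otimes23}$ is a sum of three tensors, each $2^{12}$-sparse.

*Proof.* Let $u$ be one of the six eigenvectors of $X$, $Y$ and $Z$, and let $u'$ be the other vector in the same eigenbasis. For $0\le j\le3$, let $D_{u,j}$ be the sum of all tensor products with $j$ factors $u'$ and $23-j$ factors $u$.

We claim that these $24$ tensors span the symmetric subspace. Suppose a linear functional $F$ vanishes on all of them. Then $p(w)=F(w^{\otimes23})$ is a binary form of degree $23$, and
$$p(u+\delta u')=O(\delta^4)$$
for each $u$. So $p$ has zeros of order at least four at six distinct points of the projective line. Since $24>23$, we have $p=0$. The tensors $w^{\otimes23}$ span the symmetric subspace, so $F$ vanishes on it, which proves the claim.

Write $\psi^{\otimes23}$ in terms of the $D_{u,j}$, and group the terms by eigenbasis. Each group involves at most $2(1+23+253+1771)=2^{12}$ vectors of one product basis. These are Pauli translates of one another, up to scalars. ∎

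**Theorem 4.** Any amplitude of a circuit made of Clifford gates and $t$ copies of one rotation $\operatorname{diag}(1,e^{i\theta})$ can be computed in time $O^*(2^{0.3882t})$, without fast matrix multiplication.

*Proof.* Apply Lemma 4 with $\nu=1$, $k=23$, $N=3$ and $K=2^{12}$. This gives $\tau=(12+\log3)/35<0.3882$. ∎

### 2.5 Other Consequences

The same bounds apply to sampling and to several classical counting problems.

**Corollary 1.** The output distribution of a unitary circuit on a basis input can be sampled to total variation distance $2^{-p}$, with overhead polynomial in $p$, in the following times:

1. $O^*(2^{(\omega/6+\varepsilon)t})$ for Clifford gates and $t$ T gates;
2. $O^*(2^{0.975m})$ for Clifford gates and $m$ Toffoli gates.

*Proof.* The gate-by-gate sampler of Bravyi, Gosset and Liu [24] uses polynomially many amplitudes of initial segments of the circuit. Theorems 1 and 3 compute these exactly. It then suffices to draw each of its random choices to $p+O(\log n)$ bits of accuracy. ∎

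**Corollary 2.** The following can be computed exactly:

1. the value of a scalar diagram of phase-free Z-spiders and H-boxes, in time $O^*(2^{0.975m})$, where each H-box with $k\ge3$ legs contributes $k-2$ to $m$;
2. the number of satisfying assignments of a Boolean circuit with $m$ two-input AND gates and any number of XOR and NOT gates, in time $O^*(2^{0.975m})$;
3. the weight enumerator of a binary linear code of length $\ell$, in time $O^*(2^{(\omega/6+\varepsilon)\ell})$.

*Proof.*

1. The identity
$$(-1)^{x_1x_2R}=\tfrac12\sum_{a,b}(-1)^{x_1x_2a}(-1)^{ab}(-1)^{bR},$$
with $R=x_3\cdots x_k$, splits a three-legged H-box off a larger one. Repeating this leaves $m$ three-legged H-boxes and a Clifford diagram, as in the proof of Theorem 3(3).
2. Copying, XOR and NOT are Clifford diagrams. Each AND gate uses one three-legged H-box, since $[z=xy]=\tfrac12\sum_a(-1)^{az}(-1)^{axy}$.
3. Let $S$ be the indicator function of the code, which is given by a Clifford diagram. With every $\psi_j=(1,z)$, the value of the network is the weight enumerator at $z$. Apply Theorem 1 for $z=0,\dots,\ell$ and interpolate. ∎

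For comparison, guessing one input of each AND gate solves the second problem in time $O^*(2^m)$. Enumerating the smaller of a code and its dual solves the third in time $O^*(2^{\ell/2})$.

## 3 Reductions from #SAT

We now ask whether the exponent $\omega/2$ in Theorem 2 can be lowered. The algorithm of Nešetřil and Poljak [25] finds $k$-cliques in $N$-vertex graphs in time $N^{\omega k/3+O(1)}$. The *$k$-Clique hypothesis* [26] states that there is no $\delta>0$ for which time $O(N^{(\omega/3-\delta)k})$ suffices for all large $k$.

We use the representation of formulae by diagrams from [1], with a Z-spider for each variable, and keep track of its width. Call a Clifford network *Clifford+T* if all its tensors are $(1,\zeta)$.

**Lemma 7.** Let $\phi$ be a CNF formula whose variables are partitioned into $X_1,X_2,X_3$, and suppose that each clause avoids at least one of these sets. In polynomial time we can construct a Clifford+T network whose value is the number of satisfying assignments of $\phi$, together with a decomposition of width
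$$\max_{i\ne j}|X_i\cup X_j|+O(1).$$

*Proof.* Represent each variable by a Z-spider. Represent a clause $\ell_1\vee\cdots\vee\ell_w$ by a chain of tensors $[a_q=a_{q-1}\vee\ell_q]$ for $q=1,\dots,w$, with $a_0=0$ and $a_w=1$. Each link of the chain is obtained from a Toffoli gate and Clifford tensors, so it is a Clifford+T diagram of constant size. Extract its T gates as in Section 1.2. The value of the resulting network counts the satisfying assignments.

Assign each clause to a pair $X_i\cup X_j$ that contains its variables. For each pair, list the T gates clause by clause, and link by link within each clause. Build a tree for each nonempty list by attaching its entries one at a time, and join these trees at their last nodes.

An edge of this decomposition either separates a single leg, or separates an initial segment of one list from all other legs. In the second case, split the Clifford diagram into two parts. The first contains the links whose T gates all lie in the segment, and the second contains the remaining links.

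The two parts share only variables in $X_i\cup X_j$ and at most one chain wire. In addition, at most one link has some but not all of its T gates in the segment, and this accounts for $O(1)$ further wires. Fixing all the shared variables and wires makes the tensor a product across the edge. Its rank is therefore at most $2^{|X_i\cup X_j|+O(1)}$. ∎

**Theorem 5.** Suppose that Clifford+T networks with a given decomposition of width $r$ can be evaluated in time $O^*(2^{cr})$. Then:

1. for each fixed $k$, the $k$-cliques of an $N$-vertex graph can be counted in time $O(N^{2ck/3+C})$, where $C$ does not depend on $k$;
2. CNF formulae on $v$ variables can be counted in time $O^*(2^{cv})$.

Consequently $c\ge\omega/2$ under the $k$-Clique hypothesis, and $c\ge1$ under the Strong Exponential Time Hypothesis.

*Proof.*

1. Add isolated vertices so that $N=2^b$, and assume $k\ge2$. Use $k$ blocks of $b$ variables, each block naming a vertex. For every two blocks and every ordered pair of equal or non-adjacent vertices, add the clause that forbids this pair. The formula has size $O(k^2N^2b)$, and has $k!$ satisfying assignments for each $k$-clique.

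   Divide the blocks into three sets of at most $\lceil k/3\rceil$ blocks. Each clause involves only two blocks, so it avoids one of the sets. Lemma 7 gives width $2\lceil k/3\rceil b+O(1)$, and the time bound follows. If $c<\omega/2$, this contradicts the $k$-Clique hypothesis for large $k$.

2. Apply Lemma 7 with all variables in $X_1$. ∎

The lower bound also applies to the rank-width of graphs. Every nonzero stabilizer tensor is a graph state up to a scalar and Clifford gates on single legs [27], and these do not change any rank. Absorbing those gates into the $\psi_j$ gives a graph with the same decomposition, and with vertex weights from a fixed finite set.

## 4 Conclusion

We have used counting reductions to speed up exact simulation in terms of the number of rotations, the T-count, the Toffoli count and the rank-width. For a given rank decomposition the exponent is $\omega/2$, and under the $k$-Clique hypothesis no smaller exponent is possible. For Toffoli gates, the familiar $2^m$ is not optimal, and the same is true of the bound from any other fixed stabilizer decomposition with at least two terms.

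These gains have a price. Our algorithms use exponential space, whereas stabilizer decompositions need only polynomial space. The numerical exponents in Theorems 1 and 2 also rely on matrix multiplication algorithms with very large constants.

We do not show that $\omega/6$ or $0.975$ is optimal. The saving in Theorem 3(2) depends on the decomposition, so it does not establish a gap below the limiting exponent of stabilizer rank. It would be interesting to know whether such a gap always exists, and whether the two reductions can be combined to simulate $t$ T gates in time $2^{ct}$ with $c<1/3$.
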